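# SHARP WORST-CASE GUARANTEES FOR ROBUST CONTROL THROUGH CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen policy that infers its disturbance from context can outperform a conventional robust controller. The main theorem of BRIDGE (Anonymous, 2027) bounds how far such a policy falls short of the available gain. With exact experts, $N$ informative context episodes, $M$ pretraining collections, and disturbance dimension $d$, its bound has order $N^{-1/(2d+2)}+M^{-1/(2d+2)}$. We determine the optimal guarantee. For the same learner and assumptions, we double the exponent of both statistical terms. A lower bound for all learners matches our bound up to a universal constant, jointly in expert error, context uncertainty, sample size, class size, confidence, horizon, coverage, and geometry. With informative episodes, we then improve the context term to $\log N/N$ in every dimension, and show that the posterior predictor cannot avoid the logarithm. Finally, directing the curriculum's adversary at the policy being trained reduces the pretraining term to order $1/M$, without coverage, smoothness, or realizability.

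## 1 INTRODUCTION

Robust reinforcement learning (RL) commits to one behavior for a whole set of disturbances. In-context RL (ICRL) can select a behavior after observing the environment (Lee et al., 2023). BRIDGE (Anonymous, 2027) studies this option by distilling disturbance-specific experts into one context-conditioned policy. Its Theorem 5.1 bounds the *shortfall*, the part of the fully informed worst-case gain that the learned policy fails to realize. The proof bounds average regret and then converts it to worst-case regret by taking a $(d+1)$-st root. That conversion is sharp for general Lipschitz functions. We show that the resulting guarantee is nevertheless far from optimal.

**The optimal guarantee.** We first prove that the square root of regret is Lipschitz in the Hellinger distance between policies. Prediction errors therefore enter squared when the experts are good. This gives Theorem 3.1 under BRIDGE's assumptions, and Theorem 3.2 shows that no learner can improve it by more than a constant factor.

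**Context without the dimensional exponent.** The $(d+1)$-st root guards against error concentrated on a small set of disturbances. With informative episodes, only an exponentially small part of the context error can concentrate in this way. Theorem 4.1 applies the conversion to that part alone.

**Pretraining without the dimensional exponent.** Pretraining error can concentrate, because independent sampling misses small regions. An adversary that attacks the current student finds these regions. Theorem 4.3 gives an optimal $1/M$ rate for such a curriculum.

Table 1: Order of the shortfall with exact experts, exact optimization, and other constants fixed. Here $\mathcal I_N$ is residual action uncertainty and $\alpha_N$ is a best-in-class error.

| Setting | BRIDGE | This paper |
|---|---|---|
| General context | $(\mathcal I_N+1/M)^{1/(2d+2)}$ | $(\mathcal I_N+1/M)^{1/(d+1)}$ |
| Informative episodes, smooth experts | $N^{-1/(2d+2)}+M^{-1/(2d+2)}$ | $\log N/N+M^{-1/(d+1)}$ |
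| Adversary against the student | not treated | $\alpha_N+1/M$ |

## 2 PRELIMINARIES

**Environments and returns.** We adopt BRIDGE's model. A disturbance $\psi\in\Psi$ indexes a horizon-$H$ Markov decision process (MDP) with rewards in $[0,1]$ and optimal return $J^*(\psi)$. A collector produces context $\xi\sim B^N_\psi$. A predictor $p(a\mid\xi,s,h)$ then acts for one episode, with context-averaged return $\bar J_p(\psi)$ and regret $f_p=J^*-\bar J_p$. For a class $\Pi_0$ of policies without context, set

$$V^{\rm rob}=\sup_{\pi\in\Pi_0}\inf_\psi J(\pi,\psi),\qquad \Delta_{expert}=\inf_\psi J^*(\psi)-V^{\rm rob}.$$

The shortfall of $p$ is

$$\Delta_{expert}-\Big(\inf_\psi\bar J_p-V^{\rm rob}\Big)=\inf_\psi J^*-\inf_\psi\bar J_p\le\sup_\psi f_p. \tag{1}$$

Spaces are standard Borel, value functions are measurable, and action laws have densities with respect to a common $\sigma$-finite measure. Squared Hellinger distance is $D^2(p,q)=1-\int\sqrt{pq}$. We use the standard facts that $D$ is a metric, $D^2$ is convex, and $D^2\le\mathrm{KL}/2$.

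**Supervised pretraining.** The training law $Q$ draws $\psi\sim P$, an input $X=(\xi,s,h)$ with $h$ uniform, and a label $A^\star\sim\pi^E_\psi(\cdot\mid s,h)$. The expert has regret $f_E(\psi)$, with mean $\epsilon_E$. The posterior predictor and residual uncertainty are

$$q_N(\cdot\mid X)=\mathbb E_Q[\pi^E_\psi(\cdot\mid s,h)\mid X],\qquad \mathcal I_N=\mathbb E_Q\mathrm{KL}(\pi^E_\psi\|q_N)=I(A^\star;\psi\mid X).$$

The deployment law $R_p$ draws $\psi\sim P$, $\xi\sim B_\psi^N$, a uniform $h$, and the state that $p$ reaches at time $h$.

**Assumptions.** The hypotheses of BRIDGE's theorem are the following.

- **(A1) Sampling.** There are $M$ i.i.d. finite collections, and a uniformly chosen example from a collection has law $Q$. The loss $\widehat{\mathcal L}$ averages log loss within each collection and then across collections. A fixed class $\Pi$ of at most $K$ predictors contains $q_N$. The output $\hat p\in\Pi$ satisfies $\widehat{\mathcal L}(\hat p)\le\widehat{\mathcal L}(q_N)+\zeta_M$.
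- **(A2) Coverage.** $R_p\le C\,Q_{\psi,X}$ for every $p\in\Pi$.
- **(A3) Regularity.** $\Psi$ is a compact metric space, every ball of radius $r\le r_0$ has $P$-mass at least $cr^d$, and $f_{\hat p}$ is $L$-Lipschitz.

**The existing guarantee.** Define

$$\mathcal B_d(u)=\min\Big\{H,\inf_{0<r\le r_0}\Big[\frac{u}{cr^d}+Lr\Big]\Big\}.$$

This function is nondecreasing and concave, vanishes at zero, and has order $(L^du/c)^{1/(d+1)}$ for small $u$. BRIDGE proves that, with probability at least $1-\delta$, the shortfall is at most

$$\mathcal B_d(\epsilon_E+H^2\beta),\qquad \beta=\sqrt{C\mathcal I_N/2}+\sqrt{C\zeta_M+2C\log(K/\delta)/M}. \tag{2}$$

## 3 OPTIMAL PERFORMANCE GUARANTEES FOR A FIXED CURRICULUM

We begin with the question left open by equation 2: *how much of the tailored-control advantage do these assumptions secure?*

**Theorem 3.1 (Sharp performance gain).** *Under (A1)–(A3), with probability at least $1-\delta$,*

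$$\underbrace{\inf_\psi\bar J_{\hat p}(\psi)-V^{\rm rob}}_{\textit{worst-case gain}}\ \ge\ \Delta_{expert}-\mathcal B_d(\varepsilon^\sharp),$$

*where*

$$\varepsilon^\sharp=\Bigg(\underbrace{\sqrt{\epsilon_E}}_{\textit{experts}}+\underbrace{2H\sqrt{C\mathcal I_N}}_{\textit{context}}+\underbrace{2H\sqrt{C\zeta_M+\frac{2C\log(K/\delta)}{M}}}_{\textit{pretraining}}\Bigg)^2. \tag{3}$$

**Size of the improvement.** Expanding the square gives

$$\varepsilon^\sharp\le\epsilon_E+H^2\beta\,\big(6\sqrt{\epsilon_E}/H+8\beta\big).$$

Whenever equation 2 is below $H$, the factor in parentheses is at most $6/\sqrt H+8/H$. It also vanishes with $\epsilon_E$ and $\beta$. For exact experts, whether stochastic or deterministic, $\beta$ becomes $8\beta^2$. The number of collections needed to bring the pretraining term below $\varepsilon$ falls from order $\varepsilon^{-(2d+2)}$ to order $\varepsilon^{-(d+1)}$.

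**The minimax problem.** Fix integers $H,M,N,d\ge1$ and $K\ge2$. Fix also $C\ge2$, $\delta\in(0,1/4)$, $\epsilon,I\ge0$, and $L,c,r_0>0$ with $3cr_0^d\le1$. Consider all problems that

- have the sampling scheme and realizable class of (A1);
- satisfy (A2), and satisfy (A3) for every member of $\Pi$;
- have $\epsilon_E\le\epsilon$ and $\mathcal I_N\le I$.

A learner sees $\Pi$ and the collections. It may randomize and may return any context-conditioned policy, including one outside $\Pi$. Let $\mathfrak S$ be the infimum of the shortfalls that a learner can guarantee with probability at least $1-\delta$ on every such problem.

**Theorem 3.2 (Minimax shortfall).** *With $u=\epsilon+CH^2\big(I+\log(K/\delta)/M\big)$,*

$$\frac{\mathcal B_d(u)}{576}\ \le\ \mathfrak S\ \le\ 13\,\mathcal B_d(u).$$

*Log-loss minimization over $\Pi$ attains the upper bound.*

The constants do not depend on $d$, and the statement holds at every sample size. The improvement also carries over to BRIDGE's setting with unseen nominal tasks.

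**Corollary 3.3 (Unseen tasks).** *Index environments by $(\tau,\psi)$, with nominal task $\tau\sim\mu$. Assume (A1)–(A2) for the joint index, (A3) within each task with common constants, and $\mu_{\rm test}\le\kappa\mu$. With probability at least $1-\delta$,*

$$\mathbb E_{\tau\sim\mu_{\rm test}}\Big[\inf_\psi\bar J_{\hat p}(\tau,\psi)-V^{\rm rob}(\tau)\Big]\ge\mathbb E_{\tau\sim\mu_{\rm test}}\Delta_{expert}(\tau)-\mathcal B_d(\kappa\varepsilon^\sharp).$$

## 4 ROBUST GENERALIZATION WITHOUT THE DIMENSIONAL EXPONENT

By Theorem 3.2, further progress requires more structure in the context or a different curriculum. We treat these in turn.

### 4.1 Informative Context

To obtain a rate in $N$, BRIDGE uses the following sufficient collection condition (its Proposition G.7).

- **(A4) Informative episodes.** Under $Q$ and given $\psi$, the context contains $N$ independent episodes with Euclidean features $Y_i$. These have mean $\phi(\psi)$ and satisfy $\mathbb E[\|Y_i-\phi(\psi)\|^2\mid\psi]\le\sigma^2$. Moreover, $\|\phi(\psi)-\phi(\psi')\|\ge\lambda\,\mathrm{dist}(\psi,\psi')$.

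We call $\omega$ an *expert modulus* if, for each $\rho$, some measurable $F_\rho$ satisfies

$$F_\rho(\psi,s,h)\ge\sup_{\psi':\,\mathrm{dist}(\psi,\psi')\le\rho}D^2\big(\pi^E_\psi(\cdot\mid s,h),\pi^E_{\psi'}(\cdot\mid s,h)\big),\qquad \mathbb E_Q[F_\rho\mid\psi]\le\omega(\rho).$$

BRIDGE assumes $\mathrm{KL}(\pi^E_\psi\|\pi^E_{\psi'})\le L_E\,\mathrm{dist}(\psi,\psi')^2$ at every state, which gives $\omega(\rho)=L_E\rho^2/2$.

**Theorem 4.1 (Localized context error).** *Assume (A1)–(A4), let $\omega$ be an expert modulus, and put $\rho_k=(\sigma/\lambda)\sqrt{128k/N}$. With probability at least $1-\delta$, for every integer $1\le k\le N$, the shortfall of $\hat p$ is at most*

$$\underbrace{16CH^2\omega(\rho_k)}_{\textit{context error}}+\mathcal B_d\bigg(4\epsilon_E+16CH^2\Big[2^{1-k}+\frac{\zeta_M}{2}+\frac{\log(K/\delta)}M\Big]\bigg). \tag{4}$$

*If $f_E\le\bar\epsilon$ everywhere, the term $4\epsilon_E$ inside $\mathcal B_d$ may be replaced by $4\bar\epsilon$ outside it.*

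**The resulting rate.** Take $\omega(\rho)=\Lambda\rho^2$ and $k=\lceil(d+1)\log_2N\rceil$. For $\epsilon_E=\zeta_M=0$, $d\ge1$, and large $N,M$, subadditivity of $\mathcal B_d$ bounds the shortfall by

$$O\bigg(\frac{CH^2\Lambda\sigma^2}{\lambda^2}\cdot\frac{d\log N}{N}+\Big(\frac{L^dCH^2\log(K/\delta)}{cM}\Big)^{1/(d+1)}\bigg).$$

For two disturbance parameters, the context needed for accuracy $\varepsilon$ falls from order $\varepsilon^{-6}$ to order $\varepsilon^{-1}\log(1/\varepsilon)$.

The Lipschitz constant may also grow with the context. If $L\le N^a$, choosing $k=\lceil(ad+d+1)\log_2N\rceil$ keeps the context term at $O(\log N/N)$. The corresponding term from equation 2 need not vanish once $a\ge1/(2d)$.

**Why a Hellinger modulus matters.** Finite KL divergence at every state makes the experts' trajectory laws mutually absolutely continuous in each environment. If the experts are also exact, each almost surely takes only optimal actions in every environment, so context is unnecessary. An expert modulus allows supports to change. For example, the deterministic experts $\mathbf 1\{s>\psi\}$ have $\omega(\rho)=O(\rho)$ when queries have bounded density.

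**Proposition 4.2 (Tightness in the context size).** *Fix $H$, $C\ge2$, and $\Lambda,L,c,r_0,d>0$ with $cr_0^d\le1/2$. For all large $N$, each statement below holds on some problem satisfying (A1)–(A4), with exact experts, $\Pi=\{q_N\}$, $\sigma=1/2$, $\lambda=1$, and $\omega(\rho)=\Lambda\rho^2$.*

*(i) Every policy has shortfall at least $CH^2\Lambda/(32N)$.*

*(ii) The predictor $q_N$ has shortfall at least $CH^2\Lambda\,d\log N/(64N)$.*

### 4.2 An Adversary Against the Student

BRIDGE's curriculum searches for a disturbance that defeats the previous *expert*. Algorithm 1 in Appendix A searches for one that defeats the current *student*, up to a tolerance $\gamma$. It then collects one context and one expert trajectory there. The student is a mixture that draws a member of $\Pi$ at the start of each episode. Its weights are frozen at deployment.

Let $\mathbb P_\psi^\pi$ be the law of the state–action trajectory, and define

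$$\bar\epsilon=\sup_\psi f_E(\psi),\qquad \alpha_N=\min_{p\in\Pi}\sup_\psi\mathbb E_{\xi\sim B^N_\psi}D^2\big(\mathbb P_\psi^{\pi^E_\psi},\mathbb P_\psi^{p(\xi)}\big).$$

**Theorem 4.3 (Dimension-free gain).** *For any environment family and any class of $K$ predictors, the output $\bar p$ of $M$ rounds of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\inf_\psi\bar J_{\bar p}(\psi)-V^{\rm rob}\ge\Delta_{expert}-\gamma-\bigg(\sqrt{\bar\epsilon}+\sqrt{160H\alpha_N+\frac{20H\log(K/\delta)}M}\bigg)^2. \tag{5}$$

*Conversely, let $K\ge2$ and $\delta<1/4$. Every learner that sees only $\Pi$ and $M$ adversarial disturbances, contexts, and demonstrations has, on some problem with $\bar\epsilon=\alpha_N=\gamma=0$, shortfall at least $\frac H4\min\{\frac12,\frac{\log(K/\delta)}{12M}\}$ with probability greater than $\delta$.*

**Scope of the gain.** None of (A1)–(A4) is needed. The index $\psi$ may include the nominal task, so equation 5 also bounds the worst-case return over tasks never sampled.

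For an example of small $\alpha_N$, suppose $D^2(\pi^E_\psi,\pi^E_{\psi'})\le\Lambda\,\mathrm{dist}(\psi,\psi')^2$ at every state. Suppose also that $\Pi$ contains $\xi\mapsto\pi^E_{\hat\psi(\xi)}$ for an estimator with mean squared error at most $v/N$ under every $B_\psi^N$. Multiplying the one-step affinity bounds gives $\alpha_N\le H\Lambda v/N$.

The instances that force the rate $M^{-1/(d+1)}$ in Theorem 3.2 have $\bar\epsilon=\alpha_N=0$. With an exact adversary, Algorithm 1 attains order $1/M$ on those same instances.

## 5 RELATED WORK

**Robustness through context.** The closest result is BRIDGE's Theorem 5.1. We take from that paper the model, the likelihood lemma for dependent collections, the ball-averaging argument, and the argument for Corollary 3.3. Lee et al. (2023) and Lin et al. (2023) analyze supervised ICRL on average over a task distribution. Chen et al. (2022) use neighborhood mass to study an exact domain-randomization oracle. Hu et al. (2022) note its cost in high dimension and use a min-max oracle instead.

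**Fast rates in imitation.** Foster et al. (2024) obtain fast rates for deterministic experts and variance-dependent rates for stochastic ones through trajectory Hellinger distance. Joshi et al. (2025) derive rates that improve with the demonstrator's suboptimality in contextual bandits. Their maximum-likelihood bound has an extra logarithm unless the demonstrator is optimal. The idea that good experts permit fast rates comes from this literature; see also Foster & Krishnamurthy (2021). Lemma B.1 gives a logarithm-free form for MDPs. Those works control average performance, whereas our upper and lower bounds concern the worst hidden disturbance.

**Adaptive curricula.** Training on the current worst case is an established principle (Shalev-Shwartz & Wexler, 2016). Corrado et al. (2026) analyze adaptive sampling from finitely many tasks at a square-root rate, and Villin et al. (2026) select dynamics for inverse RL. Lee et al. (2026) use episode-level mixtures for realizable online imitation. Algorithm 1 uses the Soft-Bayes update of Orseau et al. (2017), analyzed through the test statistic of Suresh (2021). For i.i.d. demonstrations, Rohatgi et al. (2025) obtain robustness to Hellinger misspecification with $\rho$-estimators.

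**Proof techniques.** Theorem 4.1 combines median-of-means amplification (Nemirovsky & Yudin, 1983) with the principle that exponentially accurate tests overcome small prior mass (Ghosal et al., 2000). One step of Lemma B.1 is a discrete form of Khas'minskii's (1959) lemma. Our hard instances use the familiar combination of rare states and absorbing failure (Rajaraman et al., 2020).

## 6 DISCUSSION AND LIMITATIONS

Under BRIDGE's assumptions, log-loss pretraining is minimax optimal, at a faster rate than previously proved. Informative episodes remove the dimensional exponent from the context term, and an adversary against the student removes it from the pretraining term.

The lower bound of Theorem 3.2 requires $C\ge2$ and uses one label per collection, so richer collections may allow better horizon factors. Theorem 4.3 assumes an approximate worst-case oracle and maintains $K$ weights. It also replaces the average quantity $\mathcal I_N$ by the worst-case quantity $\alpha_N$, so it complements Theorem 3.1 without subsuming it. We report no experiments and make no claim about efficient transformer training.

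## A PSEUDOCODE

For weights $w$ on $\Pi=\{p_1,\dots,p_K\}$, the policy $p_w$ draws $k\sim w$ once per episode and follows $p_k$.

**Algorithm 1** Adversarial curriculum against the student

1. Initialize $w_1(k)=1/K$.
2. For $t=1,\dots,M$:
   - Obtain $\psi_t$, a measurable function of the past, with $\bar J_{p_{w_t}}(\psi_t)\le\inf_\psi\bar J_{p_{w_t}}(\psi)+\gamma$.
   - Draw $\xi_t\sim B^N_{\psi_t}$ and, independently, an expert trajectory $(s_h,a_h)_{h\le H}$ in $\psi_t$.
   - Compute $\ell_k=\prod_hp_k(a_h\mid\xi_t,s_h,h)$ and $\bar\ell=\sum_kw_t(k)\ell_k$.
   - Set $w_{t+1}(k)=w_t(k)(\ell_k+\bar\ell)/(2\bar\ell)$. If $\bar\ell=0$, keep the weights.
3. Return $\bar p=p_{\bar w}$, where $\bar w=M^{-1}\sum_{t\le M}w_t$.

The weights remain positive and sum to one.

## B PROOFS OF THE PERFORMANCE GUARANTEES

### B.1 Regret and Hellinger Distance

**Lemma B.1 (Regret transfer).** *In a horizon-$H$ MDP with rewards in $[0,1]$, let policies $\pi,\pi'$ have regrets $\mathcal R,\mathcal R'$. Let $\Gamma$ be either*

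*(a) $\sum_h\mathbb E^{\pi'}D^2(\pi(\cdot\mid s_h,h),\pi'(\cdot\mid s_h,h))$, for Markov policies; or*

*(b) $D^2(\mathbb P^\pi,\mathbb P^{\pi'})$, for policies that may depend on the state–action history.*

*Then, for every $t>0$,*

$$\mathcal R'\le(1+t)^2\big(\mathcal R+2H\Gamma/t\big). \tag{6}$$

*Consequently,*

$$\sqrt{\mathcal R'}\le\sqrt{\mathcal R}+\sqrt{8H\Gamma}. \tag{7}$$

*Both bounds also hold when $\mathcal R,\mathcal R',\Gamma$ are averaged over a random MDP and pair of policies.*

*Proof.* Let $G_h=V_h^*(s_h)-Q_h^*(s_h,a_h)\in[0,H]$ be the optimal-value gap. Under any policy, telescoping the Bellman equation shows that $\mathbb E\sum_hG_h$ is that policy's regret. Likewise, the conditional expectation of $\sum_{j\ge h}G_j$, given the history through $s_h$ or through $a_h$, equals $V_h^*(s_h)$ minus the conditional expected remaining reward. It therefore lies in $[0,H]$.

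Denote these two conditional expectations under $\pi$ by $W_h$ and $U_h$, respectively, with $W_{H+1}=0$. Put $b=t/H$.

*Case (a).* Here $W_h=V_h^*-V_h^\pi$ and $U_h=V_h^*-Q_h^\pi$ are defined at all states and actions. Let $\Phi(x)=1/(1+bx)$, and let $D_h^2$ be the squared distance between the two action laws at $s_h$. Cauchy–Schwarz gives

$$(1-D_h^2)^2\le\mathbb E_{a\sim\pi}[1+bU_h]\;\mathbb E_{a\sim\pi'}\Phi(U_h).$$

The first factor on the right is $1/\Phi(W_h)$. Since $\Phi\le1$ on $[0,H]$,

$$\Phi(W_h)\le\mathbb E_{a\sim\pi'}\Phi(U_h)+2D_h^2.$$

On $[0,H]$, the function $\Phi$ is convex and $-\Phi'\ge b/(1+t)^2$. Also, $U_h=G_h+\mathbb E[W_{h+1}\mid s_h,a_h]$. Hence

$$\Phi(U_h)\le\mathbb E[\Phi(W_{h+1})\mid s_h,a_h]-\frac{bG_h}{(1+t)^2}.$$

Combine these inequalities, take expectations under $\pi'$, and sum over $h$. Using $\Phi(x)\ge1-bx$, we obtain

$$1-b\mathcal R\le\mathbb E\Phi(W_1)\le1-\frac{b\mathcal R'}{(1+t)^2}+2\Gamma.$$

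This rearranges to equation 6.

*Case (b).* Put $\theta=b/(1+t)$, so that $1-\theta H=1/(1+t)$. Let $Z_h=\prod_{j\ge h}(1-\theta G_j)\in(0,1]$, with $Z_{H+1}=1$.

We claim that, under $\pi$, the conditional mean of $1/Z_h$ given the history through $s_h$ is at most $1+bW_h$. This is trivial at $H+1$. If it holds at $h+1$, then the conditional mean given the history through $a_h$ is at most

$$\frac{1+b(U_h-G_h)}{1-\theta G_h}\le1+bU_h,$$

because $\theta(1+bU_h)\le b$. Averaging over $a_h$ proves the claim. Thus $\mathbb E^\pi[1/Z_1]\le1+b\mathcal R$.

Next, $1-Z_1=\sum_h\theta G_hZ_{h+1}$ and $Z_{h+1}\ge1-\theta\sum_{j>h}G_j$. Under $\pi'$, the conditional mean of $Z_{h+1}$ given the history through $a_h$ is therefore at least $1-\theta H$. It follows that $\mathbb E^{\pi'}Z_1\le1-b\mathcal R'/(1+t)^2$. Cauchy–Schwarz on trajectories now gives

$$1-2\Gamma\le(1-\Gamma)^2\le\mathbb E^\pi[1/Z_1]\,\mathbb E^{\pi'}[Z_1]\le1+b\mathcal R-\frac{b\mathcal R'}{(1+t)^2}.$$

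This again yields equation 6.

*Optimization.* Equation 6 is linear in the three quantities, so it can be averaged. Write $x=\sqrt{\mathcal R}$ and $y=\sqrt{2H\Gamma}$. If $y=0$, let $t\downarrow0$. Otherwise, $t=y/(x+y)$ gives

$$\mathcal R'\le\frac{(x+2y)^2}{(x+y)^2}(x^2+xy+y^2)\le(x+2y)^2.\qquad\square$$

### B.2 From Pretraining to Worst-Case Gain

The next lemma is BRIDGE's Lemma G.4. We include its proof for completeness.

**Lemma B.2 (Likelihood bound).** *Under (A1), with probability at least $1-\delta$,*

$$\mathbb E_QD^2(q_N,\hat p)\le\eta_M:=\zeta_M/2+\log(K/\delta)/M.$$

*Proof.* Fix $p\in\Pi$, and let $T_i$ be the average of $\log(q_N/p)$ over collection $i$. Jensen's inequality within the collection gives

$$\mathbb Ee^{-T_i/2}\le\mathbb E_Q\sqrt{p/q_N}=1-\mathbb E_QD^2(q_N,p).$$

By independence, $\exp\big(M\,\mathbb E_QD^2(q_N,p)-\sum_iT_i/2\big)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $K/\delta$ for every $p$. For $p=\hat p$, we have $\sum_iT_i\le M\zeta_M$. $\square$

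**Lemma B.3 (Conversion above a threshold).** *Assume (A3). Suppose $f_{\hat p}\le b+\chi$ holds $P$-almost everywhere, with a constant $b\ge0$ and a function $\chi\ge0$ satisfying $\mathbb E\chi\le u$. Then $\sup f_{\hat p}\le b+\mathcal B_d(u)$.*

*Proof.* Average $f_{\hat p}(\psi)\le b+\chi(\psi')+Lr$ over $\psi'$ in the radius-$r$ ball around $\psi$. The average of $\chi$ is at most $u/(cr^d)$. Optimize over $r$ and use $f_{\hat p}\le H$. $\square$

*Proof of Theorem 3.1.* Work on the event of Lemma B.2. Apply the averaged form of Lemma B.1(a) to $\pi^E_\psi$ and $\hat p(\xi)$, with $\psi\sim P$ and $\xi\sim B_\psi^N$. The average of $\Gamma$ is

$$H\,\mathbb E_{R_{\hat p}}D^2(\pi^E_\psi,\hat p)\le CH\,\mathbb E_QD^2(\pi^E_\psi,\hat p)\le CH\big(\sqrt{\mathcal I_N/2}+\sqrt{\eta_M}\big)^2.$$

The first step is (A2). The second uses the triangle inequality through $q_N$, Minkowski's inequality, and $D^2\le\mathrm{KL}/2$. Equation 7 gives $\mathbb Ef_{\hat p}\le\varepsilon^\sharp$. Apply Lemma B.3 with $b=0$ and $\chi=f_{\hat p}$, followed by equation 1. $\square$

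*Proof of Corollary 3.3.* The bound $\mathbb Ef_{\hat p}\le\varepsilon^\sharp$ did not use (A3), so it holds for the joint index. Hence $a(\tau)=\mathbb E[f_{\hat p}\mid\tau]$ has $\mu_{\rm test}$-mean at most $\kappa\varepsilon^\sharp$. The shortfall on task $\tau$ is at most $\mathcal B_d(a(\tau))$ by Lemma B.3. Jensen's inequality completes the proof. $\square$

### B.3 The Minimax Lower Bound

**Gate environments.** Given $g:\Psi\to[0,H]$, consider states *good*, *bad*, and $m$ *gates*, with actions $0,1,\bot$. Gate $j$ has a key $z_j\in\{0,1\}$.

- An episode starts at a uniform gate with probability $g(\psi)/H$, and otherwise at *good*.
- Playing the key at a gate, or playing $0$ or $1$ at *good*, pays one and leads to *good*. Every other state–action pair pays zero and leads to *bad*.
- The collector always plays $\bot$. Its context, used in both training and deployment, depends on $\psi$ only through $g(\psi)$ and does not depend on the keys.
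- Given $\psi$, queries are independent of context. At $h=1$, the query is a uniform gate with probability $g(\psi)/(CH)$, and otherwise *good*. At $h\ge2$, it is uniform on *good* and *bad*.
- Each collection contains one example. Experts and members of $\Pi$ play $0$ away from the gates.

Since $C\ge2$, (A2) holds. A training query is a gate with probability

$$\nu=\mathbb Eg/(CH^2).$$

We have $J^*\equiv H$, so the shortfall equals $\sup f_p$. Let $\mathrm{err}_p(\psi)$ be the probability that $p$ misses the key at the first step, averaged over the context and a uniform gate. A miss forfeits the whole return, so

$$f_p(\psi)\ge g(\psi)\,\mathrm{err}_p(\psi), \tag{8}$$

with equality for policies that play $0$ away from the gates.

**Lemma B.4 (Unseen keys).** *Let $K\ge2$, $m=\lfloor\log_2K\rfloor$, and $\delta<1/4$, and let the keys be the same for all $\psi$. Suppose each of $M$ independent observations reveals one key with probability $\nu$ and is otherwise uninformative about $z$. Whether a key is revealed, and which one, is independent of $z$. If*

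$$\nu\le\min\{1/2,\ \log(K/\delta)/(12M)\},$$

*then for every learner and every fixed $\psi$, some $z\in\{0,1\}^m$ makes $\mathrm{err}(\psi)\ge1/4$ with probability greater than $\delta$.*

*Proof.* Draw $z$ uniformly. Given the data and the learner's randomness, the unrevealed keys are uniform. Suppose at least $m/2$ are unrevealed. The errors under $z$ and under the vector obtained by flipping all unrevealed keys sum to at least $1/2$. Thus $\mathrm{err}(\psi)\ge1/4$ with conditional probability at least $1/2$.

Since $\log K\le2m$, we have $\nu\le\max\{m,\log(1/\delta)\}/(4M)$. If $\nu\le m/(4M)$, Markov's inequality shows that at most $m/2$ keys are revealed with probability at least $1/2$. Otherwise, none is revealed with probability $(1-\nu)^M\ge e^{-2\nu M}\ge\sqrt\delta$.

The failure probability, averaged over $z$, is therefore at least $\min\{1/4,\sqrt\delta/2\}>\delta$. $\square$

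*Proof of Theorem 3.2.* Exact log-loss minimization permits $\zeta_M=0$. Cauchy–Schwarz in equation 3 then gives $\varepsilon^\sharp\le(1+4+8)u$. Concavity of $\mathcal B_d$ proves the upper bound.

For the lower bound, let $\Psi$ consist of two cubes, $\{0,1\}\times[0,r_0]^d$, and one isolated point. Use the $\ell_\infty$ metric within each cube and distance $\max\{r_0,H/L\}$ between components. Let $P$ have density $c$ on the cubes. Put the remaining mass, which is at least $cr_0^d$, on the isolated point. The ball-mass condition holds.

Put $S=\mathcal B_d(u/72)/2\in(0,H/2]$. Define $g(i,x)=(S-L\|x\|_\infty)_+$ on the cubes and $g=0$ at the isolated point. This function is $L$-Lipschitz. With $r=\min\{r_0,S/L\}$, the definition of $\mathcal B_d$ gives

$$2S\le\frac{u}{72cr^d}+S.$$

On each cube, $g$ vanishes outside $[0,r]^d$. Hence $\mathbb Eg\le2cSr^d\le u/36$.

At least one of the three summands of $u$ is at least $u/3$. We choose keys and experts accordingly. In each case, the regret of every member of $\Pi$ is $g$ times a constant in $[0,1]$, so (A3) holds.

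*Pretraining term.* Suppose $CH^2\log(K/\delta)/M\ge u/3$. Use $m=\lfloor\log_2K\rfloor$ keys that do not depend on $\psi$, and let the expert play them. Let $\Pi$ contain the $2^m$ deterministic key policies. Then $q_N\in\Pi$ and $\epsilon_E=\mathcal I_N=0$. Moreover, $\nu\le1/2$ and $\nu\le\log(K/\delta)/(12M)$. Apply Lemma B.4 and equation 8 at $\psi=(0,0)$. For some $z$, the shortfall is at least $S/4$ with probability greater than $\delta$.

*Context term.* Suppose $CH^2I\ge u/3$. Use one gate, with key $i$ on cube $i$ and key $0$ at the isolated point. Let the expert play the key, and set $\Pi=\{q_N\}$. The input $X$ has the same law at $(0,x)$ and $(1,x)$. Thus $q_N$ is uniform on $\{0,1\}$ at the gate, $\mathcal I_N=\nu\log2\le I$, and $\epsilon_E=0$. The points $(0,0)$ and $(1,0)$ have the same context law and opposite keys. Every policy has error at least $1/2$ at one of them, and hence shortfall at least $S/2$.

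*Expert term.* Suppose $\epsilon\ge u/3$. Use one gate with an unknown constant key. Let the expert be uniform on $\{0,1\}$ there, and let $\Pi$ contain only this expert. Then $\mathcal I_N=0$ and $\epsilon_E=\mathbb Eg/2\le\epsilon$. The data are independent of the key. For one of the two keys, the shortfall is at least $S/2$ with probability at least $1/2$.

In every case, $\mathfrak S\ge S/4=\mathcal B_d(u/72)/8\ge\mathcal B_d(u)/576$. $\square$

### B.4 Localizing the Context Error

**Lemma B.5 (Posterior tails).** *Assume (A4). Draw $(\psi,X)$ from $Q$. Given $X$, draw $\psi'$ independently from the posterior of $\psi$. For $1\le k\le N$,*

$$\Pr\big(\mathrm{dist}(\psi,\psi')>\rho_k\big)\le2^{1-k}.$$

*Proof.* Form $k$ disjoint groups of $n=\lfloor N/k\rfloor\ge N/(2k)$ episodes, with feature means $\bar Y_j$. Call $x\in\Psi$ *supported* if $\|\bar Y_j-\phi(x)\|\le4\sigma/\sqrt n$ for more than $k/2$ groups.

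Given $\psi$, the groups violate this inequality at $x=\psi$ independently, each with probability at most $1/16$. Hence $\psi$ is unsupported with probability at most $2^k16^{-k/2}=2^{-k}$. The pairs $(\psi',X)$ and $(\psi,X)$ have the same law, so the same bound holds for $\psi'$.

If both points are supported, some group is within $4\sigma/\sqrt n$ of both feature means. Then $\lambda\,\mathrm{dist}(\psi,\psi')\le8\sigma/\sqrt n\le\lambda\rho_k$. $\square$

*Proof of Theorem 4.1.* Work on the event of Lemma B.2. The laws $R_{\hat p}$ and $Q$ share the marginal $P$. Applying (A2) to $F\,\mathbf 1\{\psi\in A\}$ for all measurable $A$ therefore shows that

$$\mathbb E_{R_{\hat p}}[F\mid\psi]\le C\,\mathbb E_Q[F\mid\psi]$$

almost everywhere, for each $F(\psi,X)\ge0$. Use Lemma B.1(a) with $t=1$, average over the context, and apply the triangle inequality. For almost every $\psi$,

$$f_{\hat p}(\psi)\le4f_E(\psi)+16CH^2\,\mathbb E_Q\big[D^2(\pi^E_\psi,q_N)+D^2(q_N,\hat p)\,\big|\,\psi\big].$$

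Since $q_N=\mathbb E[\pi^E_{\psi'}\mid\psi,X]$, convexity and $D^2\le1$ give

$$\mathbb E_Q[D^2(\pi^E_\psi,q_N)\mid\psi]\le\omega(\rho_k)+\Pr\big(\mathrm{dist}(\psi,\psi')>\rho_k\mid\psi\big).$$

Apply Lemma B.3 with $b=16CH^2\omega(\rho_k)$, placing all remaining terms in $\chi$. Lemmas B.2 and B.5 give

$$\mathbb E\chi\le4\epsilon_E+16CH^2(2^{1-k}+\eta_M).$$

Together with equation 1, this proves equation 4. If $f_E\le\bar\epsilon$, remove $4f_E$ from $\chi$ and add $4\bar\epsilon$ to $b$. $\square$

*Proof of Proposition 4.2.* Take $\Psi=\{0,\rho\}\subset\mathbb R$. Use one gate with key $\mathbf 1\{\psi=\rho\}$, an expert that plays the key, and the constant function $g=CH^2\Lambda\rho^2$. Make one change to the gate environment: playing $\bot$ at the first step leads, with probability $1/2+\psi$, to a marked copy of *bad*.

The indicators of these marks satisfy (A4) with $\sigma=1/2$ and $\lambda=1$. They are the only information about $\psi$ in $X$. The predictor $q_N$ never plays $\bot$, so (A2) still holds. The experts differ only at the gate, which has query probability $\Lambda\rho^2$. Thus $F_r=\mathbf 1\{s\text{ is the gate}\}\mathbf 1\{r\ge\rho\}$ certifies $\omega(r)=\Lambda r^2$.

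Both choices of $\rho$ below tend to zero. For large $N$, we therefore have $\rho<1/2$ and $g\le\min\{H,L\rho\}$. Since $0\le f_{q_N}\le g$, the regret is $L$-Lipschitz. For one mark, the $\chi^2$ divergence of its law at $\rho$ from its law at $0$ is $4\rho^2$.

(i) Take $P$ uniform and $\rho^2=1/(8N)$. Every ball has mass at least $1/2\ge cr_0^d$. The context laws have KL divergence at most $4N\rho^2=1/2$, so their total variation distance is at most $1/2$. Every policy has error at least $1/4$ at one point. Equation 8 gives shortfall at least $g/4$.

(ii) Take $P(\{\rho\})=N^{-d/4}$ and $\rho^2=d\log N/(32N)$. For large $N$, we have $c\rho^d\le N^{-d/4}\le1/2$, so the ball-mass condition holds. Let $Z$ be the context likelihood ratio of $\rho$ to $0$. The posterior weight of $\rho$ is at most $2N^{-d/4}Z$, and

$$\mathbb E_\rho Z=(1+4\rho^2)^N\le N^{d/8}.$$

At $\psi=\rho$, the predictor $q_N$ therefore plays the key with probability at most $2N^{-d/8}\le1/2$ for large $N$. Its shortfall is at least $g/2$. $\square$

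### B.5 The Adaptive Curriculum

**Lemma B.6 (Robust comparison).** *For densities $\pi,p,q$, let $v=(p-q)/(p+q)$, with $0/0=0$. Then*

$$\int\pi v\le6D^2(\pi,q)-\tfrac12D^2(p,q).$$

*Proof.* Maximizing a concave quadratic in $\sqrt\pi$ gives, pointwise,

$$\pi v-3(\sqrt\pi-\sqrt q)^2\le\frac{3qv}{3-v}=qv+\frac{qv^2}{3-v}\le qv+\frac{(p+q)v^2}4.$$

The last step uses $q=(p+q)(1-v)/2$ and $(1-v)/(3-v)\le1/2$ on $[-1,1]$.

Let $T=\int(p+q)v^2$. Since $\int(p+q)v=0$, we have $\int qv=-T/2$. Integration gives $\int\pi v\le6D^2(\pi,q)-T/4$. Finally, $(\sqrt p+\sqrt q)^2\ge p+q$ implies $T\ge2D^2(p,q)$. $\square$

*Proof of Theorem 4.3.* Let $p_*\in\Pi$ attain $\alpha_N$. In round $t$, define

$$v_t=\frac{\bar\ell-\ell_*}{\bar\ell+\ell_*},\qquad x_t=\mathbb E_{\xi\sim B^N_{\psi_t}}D^2\big(\mathbb P_{\psi_t}^{p_{w_t}(\xi)},\mathbb P_{\psi_t}^{p_*(\xi)}\big).$$

The update gives $1+v_t=w_t(*)/w_{t+1}(*)$, including when $\bar\ell=0$. Therefore $\prod_t(1+v_t)\ge1/K$.

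Initial-state and transition factors cancel from ratios of trajectory densities. So $v_t$ is the statistic of Lemma B.6 for the trajectory laws of $p_{w_t}(\xi_t)$ and $p_*(\xi_t)$, evaluated on an expert trajectory. Averaging that lemma over $\xi_t$ gives

$$\mathbb E[1+v_t\mid\text{past}]\le\exp(6\alpha_N-x_t/2).$$

Each $x_t$ is determined by the past. Thus the nonnegative product $\prod_t(1+v_t)e^{x_t/2-6\alpha_N}$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,

$$\frac1M\sum_tx_t\le12\alpha_N+\frac{2\log(K/\delta)}M.$$

Apply the triangle inequality through $p_*$ and $(a+b)^2\le5a^2+\frac54b^2$. The squared trajectory distance between expert and student, averaged over rounds and contexts, is then at most

$$5\alpha_N+\frac5{4M}\sum_tx_t\le20\alpha_N+\frac{5\log(K/\delta)}{2M}.$$

An episode-level mixture has the trajectory law of a history-dependent policy. The averaged form of Lemma B.1(b) therefore bounds $M^{-1}\sum_tf_{p_{w_t}}(\psi_t)$ by the squared term in equation 5. For every $\psi$, linearity of return in the weights and the choice of $\psi_t$ give

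$$\bar J_{\bar p}(\psi)=\frac1M\sum_t\bar J_{p_{w_t}}(\psi)\ge\frac1M\sum_t\bar J_{p_{w_t}}(\psi_t)-\gamma\ge\inf_{\psi'}J^*(\psi')-\gamma-\frac1M\sum_tf_{p_{w_t}}(\psi_t).$$

Subtracting $V^{\rm rob}$ proves equation 5.

For the converse, use a gate environment with a single disturbance, $\lfloor\log_2K\rfloor$ keys, an expert that plays the keys, and the class of deterministic key policies. Set $g=H\nu$, where $\nu=\min\{1/2,\log(K/\delta)/(12M)\}$. The adversary's choice and the contexts reveal nothing about the keys. Each demonstration reveals one key with probability $\nu$. Lemma B.4 and equation 8 give shortfall at least $H\nu/4$ with probability greater than $\delta$. $\square$
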